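\documentclass[a4paper,10pt]{article}
\usepackage{latexsym,amsmath,amsfonts,amssymb}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\leq{\leqslant}
\def\geq{\geqslant}
\def\eps{\epsilon}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}

\begin{document}

\title{Strongly coupled chains of idealized neural oscillators can transmit messages instead of generating waves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fernandez and Mintchev proved that a unidirectional chain of type-I oscillators with square stimulus and square phase response curve has globally stable traveling waves, and that uniform forcing generates some of them when the coupling is weak. We show how this picture breaks down at strong coupling. Suppose that the refractory arc of the cycle is shorter than both the emitting arc and the rest of the receptive arc. For all large couplings, the passage from one site to the next then acts as the shift on a set of symbol sequences with positive entropy. A sequence encoded in the pulses of the forcing is reproduced without error at every site, for typical initial conditions and after a site-dependent transient. In this regime, exponentially many globally stable waves share a period, some of the known waves support a disturbance that starts at one site and never decays, and suitable periodic forcing prevents the firing rates from converging along the chain. When the emitting arc is at most a third of the cycle, the condition on the arcs is also necessary for this last effect. Finally, on suitable open sets of parameters, uniform forcing typically generates no wave of any shape, for all but an arbitrarily small fraction of the periods of the known stable waves.
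\end{abstract}

\section{Introduction}
A feedforward neural network may erase the details of its input and settle on a rhythm of its own, or it may pass these details on to its deepest layers. Chains of identical phase oscillators are a standard example of the first behavior. This paper shows that an exactly solvable chain of this kind is also capable of the second.

The model is the semi-infinite system
\begin{equation}
\frac{d\theta_s}{dt}=1+\eps\,\Delta(\theta_s)\,\delta(\theta_{s-1}),\quad s=1,2,\dots,\qquad \theta_0(t)=f(t),
\label{CHAIN}
\end{equation}
where $\eps>0$ is the coupling intensity, $\Delta\geq 0$ is the phase response curve, $\delta\geq 0$ is the stimulus and $f$ is the forcing signal. For certain smooth $\Delta$ and $\delta$, simulations by Mintchev and Young \cite{MY09} indicated that the uniform forcing $f(t)=t/\tau$ produces a traveling wave (TW) far down the chain. Lanford and Mintchev \cite{LM15} deduced the stability of such waves from numerically supported hypotheses on a single site.

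Fernandez and Mintchev \cite{FM16} obtained unconditional results when $\delta$ and $\Delta$ are the indicator functions of two arcs $[0,a_0]$ and $[0,a_1]$. For all parameter values, they found an interval $I'$ of periods for which a globally stable TW exists. This wave also attracts the solutions driven by nearby signals of the same period. For small $\eps$ and for $\tau$ in a subinterval of $I'$, these signals include the uniform one. It is natural to ask whether the last restriction matters. A strongly coupled chain might fail to adopt the period of its forcing and still end up in some TW.

We show, in the model of \cite{FM16}, that it need not. The relevant parameters are those for which
\begin{equation}
1-a_1<a_0<2a_1-1,
\label{TRI}
\end{equation}
that is, for which the refractory arc $(a_1,1)$ is shorter than both $[0,a_0]$ and $[a_0,a_1]$. When $\eps$ is large, three kinds of signal then turn into one another.
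\begin{itemize}
\item[$\bullet$] A long silence leaves the next oscillator drifting slowly through $[0,a_0]$, so that it emits a long pulse.
\item[$\bullet$] A long pulse drives the next oscillator through several fast cycles, so that it emits a burst of short pulses.
\item[$\bullet$] A burst pushes the next oscillator past $a_0$ but not past $a_1$, so that it stays silent for a long time.
\end{itemize}
The durations of these episodes are described by integers. We prove that these integers are passed on exactly, each site shifting their sequence by one place. The timing errors created along the way do not accumulate, because a change of variables turns their dynamics into an averaging rule which does not involve the integers at all.

This construction limits the possible extensions of \cite{FM16} in three ways, all under \eqref{TRI} and at strong coupling. Uniform forcing can fail to generate any TW, even for most periods in $I'$. Stable waves are far from unique once several firings per period are allowed. Convergence to a globally stable wave need not be uniform along the chain, even if only one site is perturbed. We also give a general bound on the ratio of the firing rates of neighboring sites, which the construction attains in an explicit parameter range. When $a_0\leq 1/3$, it follows that \eqref{TRI} is exactly the condition under which the rates can fail to converge along the chain.

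Related phenomena are known in other models. Spatially periodic and chaotic patterns in one-way coupled map lattices were studied through a site-to-site map in \cite{WK94}. Solitary waves occur in phase chains with conservative two-way coupling \cite{RP05}, and bursting wave trains occur in excitable membranes \cite{C79}. Feedforward chains can copy the pattern of a central pattern generator \cite{SW25}. For kicked FitzHugh--Nagumo chains, the simulations in \cite{AM21} point instead to a loss of complexity downstream. We know of no earlier result on message transmission or failure of generation for the model of \cite{FM16}. From \cite{FM16,LM15} we borrow the site-by-site approach to global stability, and from \cite{FM16} the decomposition of the stroboscopic map into four affine pieces.

Section \ref{S-DEF} sets up the problem and states the results. The transmission theorem is proved in section \ref{S-TRANS}. It is applied to firing rates and uniform forcing in section \ref{S-FAIL}, and to stable waves in section \ref{S-STAB}. Section \ref{S-CONCL} lists what remains open.

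\section{Definitions, basic properties, and main results}\label{S-DEF}
Let $a_0,a_1\in(0,1)$, and let $\delta$ and $\Delta$ be the indicator functions of $[0,a_0]+\Z$ and $[0,a_1]+\Z$. Phases are real numbers, $\|x\|$ is the distance from $x$ to $\Z$, and $\vartheta_s=\theta_s(0)$.

A {\bf forcing} is any continuous, strictly increasing and unbounded function $f$. We call it {\bf simple}, with period $\tau$, if it belongs to the class considered in \cite{FM16}: it is Lipschitz with slope at least 1, $f(0)=0$ and $f(t+\tau)=f(t)+1$. Throughout, we write
\[
\eta=\frac1{1+\eps},\quad p=1-\eta=\eps\eta,\quad b=\eta a_1,\quad c=\eta a_0,\quad d=1-a_1,\quad D=b+d<1.
\]

\subsection{Basic properties}\label{S-BASIC}
{\bf Pulse trains.} A site {\sl fires} when its phase is an integer. A {\sl pulse} is a maximal time interval on which its phase lies in $[0,a_0]+\Z$, and the intervals between pulses are {\sl gaps}. The site is {\sl receptive} when its phase lies in $[0,a_1]+\Z$, and {\sl refractory} otherwise.

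Each site depends on its predecessor only through the train of pulses. During an incoming pulse or gap, its equation is autonomous with speed in $\{1,1+\eps\}$. Solutions therefore exist and are unique in both time directions, and the flow preserves order and commutes with integer translations.

At every site $s\geq1$, refractory episodes last exactly $d$, pulses last at most $a_0$, and consecutive firings are at most 1 apart. If $a_0<a_1$, all gaps are longer than $d$. In that case, an oscillator under uninterrupted stimulus has pulses of length $c$, receptive episodes of length $b$, and period $D$.

\medskip\noindent
{\bf Typical initial conditions.} A property holds for {\sl typical} initial conditions if it holds whenever each $\vartheta_s$ avoids a finite set (mod 1), which may depend on the forcing and on $\vartheta_1,\dots,\vartheta_{s-1}$. Exceptions of this kind already occur in \cite[Corollary 4.5]{FM16}. Ours have at most two points.

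A TW is a solution of the form $\theta_s(t)=f(t+\gamma s)$ (mod 1) with $\gamma\geq0$. It is {\sl globally stable} if, under the forcing $f$ and for typical initial conditions, $\|\theta_s(t)-f(t+\gamma s)\|\to0$ as $t\to+\infty$ for every $s$.

\medskip\noindent
{\bf Generation and firing rates.} Following \cite{FM16}, a solution {\sl generates a TW} if there are a function $f_0$ and $\gamma\geq0$ such that
\[
\lim_{s\to+\infty}\limsup_{t\to+\infty}\|\theta_s(t)-f_0(t+\gamma s)\|=0.
\]
We put no restriction on $f_0$. The {\sl firing rate} of site $s\geq 1$ is
\[
\rho_s=\limsup_{t\to+\infty}\frac{\theta_s(t)}t\in[1,1+\eps].
\]
If a TW is generated, then $\rho_s$ is constant for large $s$. Indeed, for such $s$, the continuous function $\theta_{s+1}(t)-\theta_s(t+\gamma)$ eventually avoids $\frac12+\Z$, so it is bounded.

\medskip\noindent
{\bf The known waves.} We need the waves of \cite{FM16} only when $D<a_0<a_1$. In that case, \cite[Theorem 2.2, Lemma 3.4 and Corollary 4.2]{FM16} give the following. For $\alpha\in(b-c,D-c)$, let $f_\alpha$ be the simple forcing of period $\tau=D+p\alpha$ which has slope $1+\eps$ on $(\alpha,\alpha+\eta(a_1-\alpha))$ and slope 1 elsewhere in $[0,\tau]$. Then $f_\alpha(t+\alpha s)$ is a globally stable TW. Up to its endpoints, the interval of periods is
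\begin{equation}
I'=\bigl(D+p(b-c),\,D+p(D-c)\bigr)\subset(D,2D).
\label{IPRIME}
\end{equation}
In this wave, pulses have length $\alpha+\eta(a_0-\alpha)$, and each site has phase $\alpha$ (mod 1) when its predecessor fires.

\subsection{Main results}
A {\bf message} is a sequence $z=\{z_j\}_{j\in\Z}$ of non-negative integers. The shift is $(\sigma z)_j=z_{j+1}$. The {\bf margin} of $z$ is the shift-invariant number
\[
L(z)=\inf_{j\in\Z}\ \min\bigl\{D,\ a_0-Dz_j,\ a_1-Dz_j-(a_0+D)z_{j+1}\bigr\}.
\]
We call $z$ {\bf admissible} if $a_0<a_1$ and $L(z)>14\eta$.

Every non-zero binary message without two adjacent 1's has margin
\[
L_1=\min\{D,\ a_0-D,\ a_1-a_0-D\}.
\]
Under \eqref{TRI}, $L_1$ has a positive limit as $\eps\to+\infty$. For large $\eps$, the admissible messages therefore include a subshift with positive entropy. For a concrete instance, all binary messages are admissible when $a_0=\frac13$, $a_1=\frac56$ and $\eps\geq100$.

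A pulse train {\bf spells} $z$ if, from some time on, its gaps are longer than $d$ and its pulses form consecutive blocks, indexed by $i\geq i_0$ and starting at times $P_i$, with the following properties.
\begin{itemize}
\item[(S1)] Block $i$ begins with a {\sl long} pulse, of length $W_i\in Dz_{3i}+(b,d)$.
\item[(S2)] Its other pulses are $z_{3i+2}$ {\sl short} pulses of length $c$, starting at $P_{i+1}-kD$ for $1\leq k\leq z_{3i+2}$.
\item[(S3)] The {\sl remainder} $\beta_i=P_{i+1}-P_i-D(1+z_{3i}+z_{3i+1}+z_{3i+2})$ lies in $(0,D)$.
\end{itemize}
Since $c<b$, the blocks can be recognized in the train. The three digits of a block are then recovered from $\lfloor W_i/D\rfloor$, from $\lfloor(P_{i+1}-P_i)/D\rfloor$ and from the number of short pulses.

\begin{Thm}
Let $z$ be admissible, and suppose that the forcing spells $z$ with remainders in $[6\eta,L(z)-8\eta]$. Then, for typical initial conditions, site $s$ spells $\sigma^sz$ for every $s\geq1$.
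\label{T-SHIFT}
\end{Thm}
Such forcing signals exist for every admissible $z$: take $W_i=Dz_{3i}+\eta$ and any remainders in the given interval. The remainders may vary arbitrarily from block to block, and this tolerance does not depend on the length of the chain.

General messages require forcing signals that are not simple. The message $\dots0M0\,0M0\dots$, however, has one pulse per block and identical blocks. It leads to the second part of the next statement.

\begin{Thm}
{\rm (i)} Let $N=\lceil a_0/d\rceil$. For all parameters, forcing signals and initial conditions, and all $s\geq1$, we have $\rho_{s+1}\leq N\rho_s$. If $a_0\geq a_1$, we also have $\rho_{s+1}\geq\rho_s$.

{\rm (ii)} Let $M\geq1$ be an integer with $Md<a_0$ and $M(a_0+d)<a_1$. There is a non-degenerate interval $I^*$ such that, for all large $\eps$ and all $\tau\in I^*$, some simple forcing of period $\tau$ gives, for typical initial conditions,
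\[
\rho_s=\frac{M+1}{\tau}\ \text{ if } s\equiv2\ (\text{\rm mod}\ 3),\qquad \rho_s=\frac1\tau\ \text{ otherwise}.
\]
In particular, no TW is generated. If $(M+1)a_0<1$, the forcing can be chosen uniform.
\label{T-RATES}
\end{Thm}
Suppose that $N\geq2$ and $(N-1)(a_0+d)<a_1$. Then $M=N-1$ is allowed in (ii), and $Na_0\leq(N-1)a_0+Nd<1$. For large $\eps$, the bound in (i) is thus attained at every third site under uniform forcing.

By (i), the rates are monotone in $s$ when $N=1$ or $a_0\geq a_1$. The hypothesis of (ii) for $M=1$ is \eqref{TRI}, which reduces to $a_0+a_1>1$ when $a_0\leq\frac13$. This gives a threshold.
\begin{Cor}
Consider the property that $\rho_s$ converges as $s\to+\infty$ for every coupling, every simple forcing and every initial condition. It holds if $a_0+a_1\leq1$ or $a_0\geq a_1$, and it fails under \eqref{TRI}. When $a_0\leq\frac13$, it holds if and only if $a_0+a_1\leq1$.
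\label{C-THRESH}
\end{Cor}

Our constants are not optimized. Table \ref{TAB} displays an exact solution of the type in Theorem \ref{T-RATES}(ii) at $\eps=10$. It can be checked by hand and is not used in the proofs.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|l}
site & phase when the incoming long pulse starts & pulses in one period\\ \hline
0 & & $[0,\,151.8]$\\
1 & $0.286$ & $[174,\,464]$\\
2 & $0.066$ & $[368,\,398]$, $[568,\,658]$\\
3 & $0.616$ & $[712,\,847+\frac5{11}]$\\
4 & $0.286$ & $[886,\,1176]$
\end{tabular}
\caption{A time-periodic solution for $\eps=10$, $a_0=0.33$, $a_1=0.88$ and uniform forcing of period $0.46$. Times are in units of $10^{-3}$. Site $s+3$ repeats site $s\geq1$ with delay $0.712$.}
\label{TAB}
\end{table}

One might hope that generation is restored when the forcing has the period of a stable wave. It is not. For $\mu\in(0,\frac12)$, let $\Omega_\mu$ be the non-empty open set of parameters defined by
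\[
d<\mu^2,\qquad 4d<a_0<5d,\qquad 1-2\mu<2\eps a_0d<1-\mu.
\]
\begin{Thm}
Let $K$ be a compact subset of $(1,\frac32)\cup(\frac32,2)$. If $\mu$ is small enough, the following hold for all parameters in $\Omega_\mu$ and the uniform forcing $f(t)=t/\tau$.

{\rm (i)} For every $\tau\in I'$, we have $\rho_1<1/\tau$.

{\rm (ii)} If $\tau/d\in K$, then $\tau\in I'$ and, for typical initial conditions,
\[
\rho_s=\frac{\lfloor2\tau/d\rfloor}{2\tau}\ \text{ if } s\equiv0\ (\text{\rm mod}\ 3),\qquad\rho_s=\frac1{2\tau}\ \text{ otherwise}.
\]
In particular, no TW is generated.

Moreover, the endpoints of $I'/d$ tend to $1$ and $2$ as $\mu\to0$, uniformly on $\Omega_\mu$.
\label{T-UNIF}
\end{Thm}
By (i), the smallness of $\eps$ cannot be dropped from the statement on uniform forcing in \cite[Theorem 2.3]{FM16}. By (ii), allowing other shapes, other periods and convergence only far downstream does not help, except possibly on an arbitrarily small fraction of $I'$.

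The last two results concern stable waves. The shapes in \cite{FM16} fire once per period. Periodic messages provide many more.
\begin{Thm}
Let $z$ be an admissible message with period $n$ not divisible by $3$. Let $k=z_1+\dots+z_n$ and $\alpha\in(5\eta,L(z)-3\eta)$. There is a globally stable TW whose shape $f$ spells $z$ and satisfies
\[
f(t+T)=f(t)+n+k,\qquad T=n(D+p\alpha)+3k\,\frac{D-pc}{1+2\eta}.
\]
Messages that are not shifts of each other give shapes that are not time translates of each other.
\label{T-WAVES}
\end{Thm}
For example, assume \eqref{TRI} and let $\eps$ be large. For $m\geq2$ not divisible by 3, form a period by concatenating $m$ words from $\{00,10\}$, of which $\lfloor m/2\rfloor$ are $10$. This gives at least $\frac1{2m}\binom m{\lfloor m/2\rfloor}$ globally stable waves with a common period and a common firing rate.

Global stability is a statement about each fixed site. It cannot be made uniform along the chain, even for the waves of \cite{FM16} and for a perturbation of a single phase.
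\begin{Thm}
Assume $7\eta<\alpha<\frac12L_1-5\eta$, which is possible under \eqref{TRI} for all large $\eps$. Force the chain with $f_\alpha$. Let $\vartheta_s=f_\alpha(\alpha s)$ for all $s\neq3$, and let $\vartheta_3$ be any point of the non-empty interval $(a_0,a_1-D)$. Then
\[
\limsup_{t\to+\infty}\ \sup_{s\geq1}\ \|\theta_s(t)-f_\alpha(t+\alpha s)\|\geq\frac D4.
\]
\label{T-SOL}
\end{Thm}

\section{Transmission of messages: proof of Theorem \ref{T-SHIFT}}\label{S-TRANS}
Fix an admissible message $z$ and put $L=L(z)$. Since $14\eta<L\leq D<1$, we have
\[
\eta<\tfrac1{14},\qquad c<b<\eta,\qquad d>L-\eta>13\eta.
\]
We study one oscillator driven by a given pulse train, and then proceed by induction on the site.

\subsection{Local phase shifts}
Each digit slightly displaces the pulses that follow it. We first compute this effect, in order to subtract it from the remainders.
\begin{Lem}
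There is a unique bounded sequence $\{r_j\}_{j\in\Z}$ such that
\[
r_j=Dz_{j-2}+(D+pa_0)z_{j-1}-\eta(r_{j-2}+r_{j-1}),\quad\forall j\in\Z.
\]
It satisfies $-\frac14\leq r_j\leq\frac54$ and $r_j\leq a_1-L+\frac\eta2$.
\label{L-R}
\end{Lem}
{\sl Proof.} By the definition of $L$, the terms involving $z$ have their sum in $[0,a_1-L]\subset[0,1]$. The right hand side defines a $2\eta$-contraction of $\ell^\infty(\Z)$. It preserves $[-\frac14,\frac54]^\Z$ because $\eta<\frac1{10}$. The last bound follows by inserting $r_{j-2},r_{j-1}\geq-\frac14$ in the equation. \hfill$\Box$

\medskip
By uniqueness, shifting $z$ shifts $r$. Put $q_j=Dz_j-\eta r_j$, so that
\begin{equation}
r_j=q_{j-2}+q_{j-1}+pa_0z_{j-1}.
\label{RQ}
\end{equation}
Define the {\bf local phase shifts} $\alpha_i$ of a train made of blocks by
\begin{equation}
P_{i+1}-P_i=D+p\alpha_i+q_{3i}+q_{3i+1}+q_{3i+2}.
\label{ALPHA}
\end{equation}
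For $z=0$, this is the relation $\tau=D+p\alpha$ of the known waves. In general,
\begin{equation}
p\alpha_i-\beta_i=\eta(r_{3i}+r_{3i+1}+r_{3i+2})\in\left[-\tfrac34\eta,\tfrac{15}4\eta\right].
\label{AB}
\end{equation}

Let $J=(5\eta,L-3\eta)$. A train {\bf carries} $z$ if, for $i\geq i_0$, its gaps are longer than $d$, it satisfies (S1) and (S2), and the $\alpha_i$ stay in a compact subinterval of $J$. This is the property that propagates along the chain.
\begin{Lem}
A train that carries $z$ spells $z$, with remainders larger than $\eta/2$. A train that spells $z$ with remainders in $[6\eta,L-8\eta]$ carries $z$.
\label{L-SPELL}
\end{Lem}
{\sl Proof.} If $\alpha_i\in J$, then \eqref{AB} gives $\beta_i>(5p-\frac{15}4)\eta>\frac\eta2$ and $\beta_i<L\leq D$. If $\beta_i\in[6\eta,L-8\eta]$, then $p\alpha_i\in[\frac{21}4\eta,L-\frac{17}4\eta]$. This interval lies in $pJ$, since $p(L-3\eta)>L-4\eta$. \hfill$\Box$

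\subsection{Response to one block}
Until the end of section \ref{S-DOWN}, the incoming train carries $z$, $i\geq i_0$, and $j=3i$.
\begin{Lem}
Suppose that the oscillator has phase $x_i\in[0,a_1]$ {\rm (mod 1)} at time $P_i$, and put
\begin{equation}
P_i'=P_i+(z_j+1)D-\eta x_i.
\label{PPRIME}
\end{equation}
Its firing times in $(P_i,P_{i+1}]$ are $P_i'-kD$ for $0\leq k\leq z_j$. Those with $k\geq1$ start pulses of length $c$, and $P_i'$ lies in the gap that follows the incoming long pulse. The phase at time $P_{i+1}$ is, modulo $1$,
\begin{equation}
x_{i+1}=P_{i+1}-P_i'+pa_0z_{j+2}\in(0,a_1-\eta),
\label{XNEXT}
\end{equation}
and
\begin{equation}
x_{i+1}-r_{j+3}=p\alpha_i+\eta(x_i-r_j).
\label{AVERAGE}
\end{equation}
\label{L-BLOCK}
\end{Lem}
{\sl Proof.} While the long pulse lasts, the oscillator becomes refractory at the times $P_i+b-\eta x_i+kD$, $k\geq0$. It fires a time $d$ after each of them. Since $0\leq\eta x_i\leq b$, (S1) gives
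\[
P_i'-d\leq P_i+z_jD+b<P_i+W_i<P_i+z_jD+d\leq P_i'.
\]
The long pulse thus ends during the refractory episode $(P_i'-d,P_i')$, after causing $z_j$ pulses of length $c$. The next gap is longer than $d$, so it contains $P_i'$.

After $P_i'$, and as long as the oscillator is receptive, its phase is the elapsed time plus $\eps c=pa_0$ for each short pulse received. It is therefore enough to show that the number $x_{i+1}$ defined by the formula in \eqref{XNEXT} satisfies \eqref{AVERAGE} and is less than $a_1-\eta$. By \eqref{ALPHA} and \eqref{RQ},
\[
x_{i+1}=p\alpha_i+(q_j-Dz_j+\eta x_i)+(q_{j+1}+q_{j+2}+pa_0z_{j+2})=p\alpha_i+\eta(x_i-r_j)+r_{j+3}.
\]
By Lemma \ref{L-R}, this is less than $(L-3\eta)+\frac54\eta+(a_1-L+\frac\eta2)<a_1-\eta$. \hfill$\Box$

\subsection{Global attraction}
By Lemma \ref{L-BLOCK}, an oscillator that is receptive at one time $P_i$ is receptive at all later ones. The alternative is exceptional.
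\begin{Lem}
At most one solution {\rm (mod 1)} is refractory at all the times $P_i$, $i\geq i_0$.
\label{L-CAPT}
\end{Lem}
{\sl Proof.} Let $y_i\in(a_1,1)$ be the phase (mod 1) of such a solution at time $P_i$. Fix $i$ and normalize the solution so that its value at $P_i$ is $y_i$.

By (S1), it fires at the times $P_i+1-y_i+kD$ for $0\leq k\leq z_j$. At the last of these,
\[
t_*=P_i+1-y_i+z_jD,
\]
its value is $z_j+1$. Since $t_*<P_i+W_i+d$, this happens before the pulse that follows the long one.

Compare with the solutions having values $a_1$ and $1$ at $P_i$, to which Lemma \ref{L-BLOCK} applies. The value of our solution at $P_{i+1}$ lies in $(z_j+1,z_j+2+a_1)$. Being refractory, it equals $z_j+1+y_{i+1}$.

This refractory episode began less than $d$ before $P_{i+1}$, hence after the end of all pulses of block $i$. The oscillator is therefore receptive whenever it is stimulated in $[t_*,P_{i+1})$. Writing $x_+=\max\{x,0\}$, we get
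\[
y_{i+1}=P_{i+1}-t_*+\eps(P_i+W_i-t_*)_++pa_0z_{j+2},
\]
that is,
\begin{equation}
y_{i+1}=y_i-\kappa_i+\eps(y_i-m_i)_+,
\label{REPEL}
\end{equation}
where
\[
m_i=1+z_jD-W_i,\qquad\kappa_i=1+z_jD-(P_{i+1}-P_i)-pa_0z_{j+2}.
\]
These two numbers do not depend on the solution. For $x_i=a_1$, formula \eqref{XNEXT} gives $x_{i+1}=a_1-\kappa_i$. Hence $\kappa_i>\eta$.

Now suppose that there are two such solutions, with $y_{i_0}<\tilde y_{i_0}$. By \eqref{REPEL}, the difference $\tilde y_i-y_i$ never decreases, and it is multiplied by $1+\eps$ whenever $y_i\geq m_i$. This happens infinitely often, since otherwise $y_i\to-\infty$. The difference is thus unbounded, a contradiction. \hfill$\Box$

\subsection{Propagation down the chain}\label{S-DOWN}
\begin{Pro}
For every initial phase except at most one {\rm (mod 1)}, the outgoing train carries $\sigma z$. For large $i$, its blocks start at the times $P_i'$, and its local phase shifts are $\alpha_i'=x_{i+1}-r_{3i+3}$. They satisfy
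\begin{equation}
\alpha_i'=p\alpha_i+\eta\alpha_{i-1}'.
\label{CONVEX}
\end{equation}
\label{P-SHIFT}
\end{Pro}
{\sl Proof.} Exclude the solution of Lemma \ref{L-CAPT}, if it exists. Then Lemma \ref{L-BLOCK} applies for all large $i$. Define $\alpha_i'=x_{i+1}-r_{j+3}$, so that \eqref{CONVEX} is \eqref{AVERAGE}.

Since $p+\eta=1$, the distance from $\alpha_i'$ to any interval containing all the $\alpha_i$ decays geometrically. The $\alpha_i'$ therefore eventually stay in a compact subinterval of $J$.

Equations \eqref{RQ}, \eqref{PPRIME} and \eqref{XNEXT} give
\[
P_{i+1}-P_i'=\alpha_i'+q_{j+1}+q_{j+2},\qquad P_{i+1}'-P_{i+1}=D+q_{j+3}-\eta\alpha_i'.
\]
Their sum is the relation \eqref{ALPHA} for $P_i'$, $\alpha_i'$ and $\sigma z$. Property (S2) for $\sigma z$ follows from Lemma \ref{L-BLOCK} applied to block $i+1$, because $(\sigma z)_{j+2}=z_{j+3}$. The gaps are longer than $d$ because $a_0<a_1$.

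It remains to check (S1). The first incoming pulse after $P_i'$ starts at $P_{i+1}-Dz_{j+2}$. At that time, the oscillator has phase
\begin{equation}
\ell_i=\alpha_i'+Dz_{j+1}-\eta(r_{j+1}+r_{j+2})\in Dz_{j+1}+\left(\tfrac52\eta,L-\tfrac52\eta\right).
\label{LEAD}
\end{equation}
By the definition of $L$, we have $\ell_i<a_0$. The incoming pulse lasts at least $c$, so it takes the oscillator to $a_0$. The outgoing pulse that starts at $P_i'$ thus has length
\begin{equation}
W_i'=\ell_i+\eta(a_0-\ell_i)\in Dz_{j+1}+\left(\tfrac52\eta,L-\tfrac32\eta\right)\subset Dz_{j+1}+(b,d).
\label{WIDTH}
\end{equation}
This is (S1) for $\sigma z$. \hfill$\Box$

\medskip
Theorem \ref{T-SHIFT} follows. The forcing carries $z$ by Lemma \ref{L-SPELL}. By induction, site $s$ carries $\sigma^sz$, with at most one initial phase excluded at each site. By Lemma \ref{L-SPELL} again, it spells $\sigma^sz$.

Note also that, by \eqref{PPRIME}, the starting times $P_{s,i}$ of the blocks at site $s$ satisfy
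\begin{equation}
d\leq P_{s+1,i}-P_{s,i}\leq(1+\max z)D.
\label{DELAY}
\end{equation}

We shall need a version without transient. A train defined on $\R$ {\bf fully carries} $z$ if the conditions for carrying hold with $i$ ranging over $\Z$.
\begin{Cor}
Suppose that the incoming train fully carries $z$, with local phase shifts in a compact interval $J_0\subset J$. Exactly one solution on $\R$ {\rm (mod 1)} is receptive at $P_i$ for arbitrarily negative $i$. Its train fully carries $\sigma z$, with local phase shifts in $J_0$.
\label{C-FULL}
\end{Cor}
{\sl Proof.} By Lemma \ref{L-BLOCK}, such a solution is receptive at every $P_i$, and the maps $x_i\mapsto x_{i+1}$ are $\eta$-contractions of $[0,a_1]$ into itself. They have exactly one bi-infinite orbit in that interval. For this orbit, \eqref{CONVEX} gives $\alpha_i'=p\sum_{k\geq0}\eta^k\alpha_{i-k}\in J_0$. The proof of Proposition \ref{P-SHIFT} then applies to all $i\in\Z$. \hfill$\Box$

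\section{Failure of generation}\label{S-FAIL}
\subsection{Firing rates: proof of Theorem \ref{T-RATES}}
(i) Let $t_n$ be the time at which $\theta_s=n$, and $X_k$ the time at which $\theta_{s+1}=k+a_1$.

Suppose that $X_k\geq t_n$. After $X_k$, site $s+1$ goes through $N$ refractory episodes before reaching $k+N$. It reaches this value no earlier than $t_n+Nd\geq t_n+a_0$, when the pulse that started at $t_n$ is over. From then until $t_{n+1}\leq t_n+1$, its speed is 1, so it advances by at most $1-Nd\leq a_1$. (If $t_{n+1}$ has already passed, there is nothing to check.) Hence $X_{k+N}\geq t_{n+1}$.

By induction, $X_{k+lN}\geq t_{n+l}$ for all $l\geq0$. So $\theta_{s+1}-N\theta_s$ is bounded above, and $\rho_{s+1}\leq N\rho_s$.

Now let $a_0\geq a_1$, and suppose that $\theta_{s+1}(t_n)\geq k$. The receptive episode $[t_n,t_{n+1}-d]$ of site $s$ lasts at least $b$, and it is contained in a pulse. Hence $X_k\leq t_{n+1}-d$, and $\theta_{s+1}(t_{n+1})\geq k+1$. By induction, $\theta_{s+1}-\theta_s$ is bounded below, and $\rho_{s+1}\geq\rho_s$.

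\medskip
(ii) Let $z^M$ be the message equal to $M$ at the indices $j\equiv1$ (mod 3) and to $0$ elsewhere. The hypotheses give $a_0<a_1$ and
\[
\lim_{\eps\to+\infty}L(z^M)=L_0:=\min\{d,\ a_0-Md,\ a_1-M(a_0+d)\}>0.
\]
Let $I^*=(M+1)d+[\beta,2\beta]$ with $0<2\beta<L_0$. If $(M+1)a_0<1$, take $\beta$ so small that $a_0\tau<d$ on $I^*$. Every $\tau\in I^*$ satisfies
\[
2d<\tau<(M+1)d+a_1-M(a_0+d)\leq1-a_0.
\]

If $(M+1)a_0<1$, let $f(t)=t/\tau$, whose pulses have length $W=a_0\tau$. Otherwise, put $W=d/2$ and let $f$ interpolate linearly between $f(0)=0$, $f(W)=a_0$ and $f(\tau)=1$. In both cases the slopes exceed 1, so this defines a simple forcing.

For large $\eps$, uniformly in $\tau\in I^*$, we have $W\in(b,d)$ and $\tau-W>d$. Moreover, $z^M$ is admissible and $\tau-(M+1)D\in[6\eta,L(z^M)-8\eta]$. Theorem \ref{T-SHIFT} thus applies to $z^M$.

By \eqref{DELAY}, $P_{s,i}=i\tau+O(1)$ for each $s$. Every block at site $s$ has $1+z^M_{s+2}$ pulses. This gives the stated rates. \hfill$\Box$

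\subsection{Uniform forcing: proof of Theorem \ref{T-UNIF}}
All estimates are uniform on $\Omega_\mu$, and $\mu$ is small. The definition of $\Omega_\mu$ gives $\eta=O(d^2)$, so $D=d+O(d^2)$ and $D<a_0<a_1$. The assertion on the endpoints of $I'$, and the inclusion $dK\subset I'$, follow from \eqref{IPRIME}.

The forcing has pulses of length $W=a_0\tau$. For $\tau\in I'$, the advance of site 1 over one period is at most
\[
\tau+\eps W<2D(1+\eps a_0)\leq1-\mu+O(\mu^2)<1.
\]
This proves (i).

For (ii), we show that site 1 fires once every two periods, and that its train spells a non-zero message. Write $\tau=ud$ with $u\in K$, and put $h=\eps W$ and $v=h+W$. Then $W=O(d^2)$, and $h=\frac u2(1+O(\mu))$ stays in a compact subset of $(\frac12,1)$. In particular, $W<d$ and $v<a_1$.

The stroboscopic map $F:\theta_1(0)\mapsto\theta_1(\tau)$ is therefore given by
\[
F(y)=y+\tau+\left\{\begin{array}{cl}
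\eps(y+W)&\text{if}\ -W\leq y\leq0,\\
h&\text{if}\ 0\leq y\leq a_1-v,\\
p(a_1-y)&\text{if}\ a_1-v\leq y\leq a_1,\\
0&\text{if}\ a_1\leq y\leq1-W.
\end{array}\right.
\]
Split the fundamental domain $(-W,1-W]$ into
\[
B_-=(-W,0),\qquad B_+=[0,a_1-v),\qquad C=[a_1-v,1-W],
\]
and let $A=[0,\tau]\subset B_+$. Since $a_1-v=1-h+O(d)$ and $u>1$, we have
\begin{equation}
F(A)=[\tau+h,2\tau+h]\subset(a_1-v,a_1),\qquad F(C)=1+[\tau-d-W,\tau-W]\subset1+A.
\label{TRAP}
\end{equation}

Consider first an orbit that never meets $C+\Z$. By \eqref{TRAP}, it avoids $A+\Z$ as well. The formula for $F$ gives
\[
F(B_-)\subset B_+\cup C,\qquad F(B_+)\subset C\cup(1+B_-)\cup(1+A).
\]
The orbit thus alternates between $B_-$ and $B_+$ (mod 1). On its points in $B_-$, the map $F^2-1$ agrees with one affine map of slope $1+\eps$. The only bounded orbit of that map is its fixed point. Since $F$ is injective, this case concerns at most two initial phases (mod 1), which we exclude.

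By \eqref{TRAP}, every other orbit eventually alternates between $A$ and $(a_1-v,a_1)$ (mod 1). Its successive points $y_i\in A$ satisfy
\[
y_{i+1}=\tau-d-\eta(a_1-F(y_i))=(u-1)d+O(d^2).
\]
Site 1 then fires once every two periods, a time $y_i$ before a pulse of the forcing. Its firing times are separated by $2\tau+O(d^2)$. As $y_i<a_0<v$, its pulses have length
\[
y_i+\eta(a_0-y_i)=(u-1)d+O(d^2)\in(b,d).
\]

Let $M=\lfloor2u\rfloor-1\in\{1,2\}$. Since $4d<a_0<5d$ and $d$ is small, $L(z^M)=D>14\eta$. Site 1 spells $z^M$, with remainders
\[
(2u-\lfloor2u\rfloor)d+O(d^2)\in[6\eta,D-8\eta],
\]
because $2K$ is a compact set containing no integer. Apply Theorem \ref{T-SHIFT} with $\theta_1$ as the forcing of the remaining sites. The rates are obtained as in the previous proof, with $2\tau$ in place of $\tau$ and $s-1$ in place of $s$. \hfill$\Box$

\section{Stability analysis}\label{S-STAB}
\subsection{Multiplicity of stable TW: proof of Theorem \ref{T-WAVES}}
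{\sl Existence.} Define a train on $\R$ by \eqref{ALPHA} with $\alpha_i=\alpha$, by (S2), and by $W_i=Dz_{3i}+b+\frac\eta2$. As in Lemma \ref{L-SPELL}, $\beta_i>\frac\eta2$. The gap after the long pulse has length $d+Dz_{3i+1}+\beta_i-\frac\eta2>d$, and the other gaps have length $D-c>d$. This train fully carries $z$.

Apply Corollary \ref{C-FULL} repeatedly with $J_0=\{\alpha\}$. We obtain a solution $\{\theta_s^*\}_{s\geq1}$ on $\R$ in which site $s$ fully carries $\sigma^sz$ and all local phase shifts equal $\alpha$. By \eqref{ALPHA}, \eqref{LEAD} and \eqref{WIDTH}, block $i$ at site $s\geq1$ is determined, up to time translation, by $\sigma^{3i+s}z$.

Since 3 is invertible modulo $n$, we have $\sigma z=\sigma^{3l}z$ for some integer $l$. The train of site 2 is therefore a time translate of the train of site 1. By the uniqueness in Corollary \ref{C-FULL} and induction, there is $\gamma$ such that
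\[
\theta_{s+1}^*(t)=\theta_s^*(t+\gamma)\ (\text{mod}\ 1),\quad\forall s\geq2.
\]

Summing \eqref{RQ} and $q_j=Dz_j-\eta r_j$ over one period gives
\[
(1+2\eta)(q_1+\dots+q_n)=(D-pc)k.
\]
By \eqref{ALPHA}, any $n$ consecutive blocks last $T$. They contain $n+k$ pulses, because $3i$ runs over all residues modulo $n$. By uniqueness again, $f=\theta_2^*$ satisfies $f(t+T)=f(t)+n+k$. We may thus take $\gamma\geq0$, and $f$ is a TW shape.

This shape spells $\sigma^2z=\sigma^{6l}z$, hence $z$ after its blocks are renumbered. Its train determines $z$ up to a shift, which proves the last assertion of the theorem.

\medskip
{\sl Stability.} Force the chain with $f$ from a typical initial condition, so that Proposition \ref{P-SHIFT} applies at every site. Mark the corresponding quantities for the wave with a star.

Suppose that the block starting times at some site satisfy $P_i-P_i^*\to0$, as they do at site 0. Then $\alpha_i\to\alpha$. At the next site, \eqref{AVERAGE} gives $x_i-x_i^*\to0$, and \eqref{PPRIME} gives $P_i'-P_i'^*\to0$.

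By the proof of Lemma \ref{L-BLOCK}, the phase of that site starts from $x_i$ at time $P_i$ and changes slope a bounded number of times before $P_{i+1}$. Each change occurs at $P_i$, $P_i-\eta x_i$ or $P_{i+1}$, plus a constant which is the same for the wave. Its distance (mod 1) to the wave therefore tends to 0. Induction on the site concludes the proof. \hfill$\Box$

\subsection{A persistent disturbance: proof of Theorem \ref{T-SOL}}
The hypothesis gives $L_1>24\eta$, $D<a_0<a_1-D$ and $\alpha\in(b-c,D-c)$. Put $\tau=D+p\alpha<\frac32D$. Extend all sites to negative times by the wave. This creates a jump of $\theta_3$ at time 0, which is harmless because site 4 only sees the pulses of site 3.

\medskip
{\sl Site 3 omits one pulse.} In the wave, site $s$ fires at the times $k\tau-\alpha s$, $k\in\Z$, and its pulses have length in $(\alpha,\alpha+\eta)$. Since $\tau-3\alpha=D-(2+\eta)\alpha>0$, sites 2 and 3 are both in a gap at time 0. Site 3 is still in a gap after the perturbation, because $\vartheta_3\in(a_0,1)$.

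The next pulse of site 2 starts at $\tau-2\alpha<D$. At that time, site 3 has phase $x_1=\vartheta_3+\tau-2\alpha\in(a_0,a_1)$. The train of site 2 fully carries the zero message, for which $r=0$ and $L=D$. By Lemma \ref{L-BLOCK}, $x_{k+1}-\alpha=\eta(x_k-\alpha)$ for $k\geq1$, and the firing times of site 3 are
\[
k\tau-3\alpha-\xi_k,\qquad k\in\Z\setminus\{1\},
\]
where $\xi_k=0$ for $k\leq0$ and $\xi_k=x_k-\alpha\in(0,\eta)$ for $k\geq2$. Each firing precedes a pulse of site 2 by $\alpha+\xi_k<a_0$. The pulses of site 3 thus have length in $(\alpha,\alpha+2\eta)\subset(b,d)$. Its gaps are longer than $d$.

\medskip
{\sl The omission is a message.} Let $z_1=1$ and $z_j=0$ for $j\neq1$, so that $L(z)=L_1$. Regard each pulse of site 3 as a block, block 0 being the pulse with $k=0$. The remainder is within $\eta$ of $2p\alpha$ for block 0, and within $\eta$ of $p\alpha$ for all other blocks. By \eqref{AB} and $p>\frac{13}{14}$,
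\[
\alpha_i\in[\alpha-2\eta,\,2\alpha+6\eta]\subset(5\eta,L_1-3\eta).
\]
Site 3 therefore fully carries $z$. At negative times, every later site is receptive when its predecessor fires. By Corollary \ref{C-FULL} and induction, site $3+s$ fully carries $\sigma^sz$ for all $s\geq0$.

\medskip
{\sl The message does not fade.} For $n\geq1$, block $-n$ of site $3+3n$ has digits $(0,1,0)$. Let $t_n$ be its starting time. The preceding block has digits $(0,0,0)$, so it starts after $t_n-2D$. Three applications of \eqref{DELAY} give
\[
t_{n+1}>t_n-2D+3d=t_n+d-2b.
\]
As $d>2b$, we get $t_n\to+\infty$.

The block starting at $t_n$ lasts more than $2D$, and $\theta_{3+3n}$ increases by exactly 1 during it. Over the same interval, the wave increases by more than $1+(2D-\tau)>1+\frac D2$. Their difference is continuous and varies by more than $\frac D2$. Its distance to $\Z$ is thus at least $\frac D4$ at some time $t\geq t_n$. \hfill$\Box$

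\section{Concluding remarks}\label{S-CONCL}
In the regime studied here, a pulse train has a discrete part, its message, and a continuous part, its local phase shifts. The chain shifts the first and averages the second. Those waves of \cite{FM16} that fall within this description correspond to the zero message. Every site forgets its initial phase, as it does for these waves, and yet the chain never forgets its forcing.

Several questions remain open. Corollary \ref{C-THRESH} does not decide the parameters with $a_0+a_1>1$ and $2a_1-1\leq a_0<a_1$, all of which have $a_0>\frac13$. Its positive part concerns the convergence of firing rates, which is weaker than the generation of a wave. We have not determined the smallest coupling at which generation can fail. Finally, the exact rule \eqref{CONVEX} relies on the square shapes of $\Delta$ and $\delta$. An extension of Theorem \ref{T-SHIFT} to smooth functions would need another way to keep the local phase shifts in range along the whole chain.

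\begin{thebibliography}{9}
\bibitem{AM21} B.~Ambrosio and S.~M.~Mintchev, {\sl Periodically kicked feedforward chains of simple excitable FitzHugh--Nagumo neurons}, arXiv:2112.10503.
\bibitem{C79} G.~A.~Carpenter, {\sl Bursting phenomena in excitable membranes}, SIAM J. Appl. Math. {\bf 36} (1979), 334--372.
\bibitem{FM16} B.~Fernandez and S.~M.~Mintchev, {\sl Wave generation in unidirectional chains of idealized neural oscillators}, J. Math. Neurosci. {\bf 6} (2016), article 5; arXiv:1412.0812. Statement numbers refer to the arXiv version.
\bibitem{LM15} O.~E.~Lanford III and S.~M.~Mintchev, {\sl Stability of a family of travelling wave solutions in a feedforward chain of phase oscillators}, Nonlinearity {\bf 28} (2015), 237--261.
\bibitem{MY09} S.~M.~Mintchev and L.-S.~Young, {\sl Self-organization in predominantly feedforward oscillator chains}, Chaos {\bf 19} (2009), 043131.
\bibitem{RP05} P.~Rosenau and A.~Pikovsky, {\sl Phase compactons in chains of dispersively coupled oscillators}, Phys. Rev. Lett. {\bf 94} (2005), 174102.
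\bibitem{SW25} I.~Stewart and D.~Wood, {\sl Synchronous propagation of periodic signals in feedforward networks of standard model neurons}, arXiv:2506.11776.
\bibitem{WK94} F.~H.~Willeboordse and K.~Kaneko, {\sl Bifurcations and spatial chaos in an open flow model}, Phys. Rev. Lett. {\bf 73} (1994), 533--536.
\end{thebibliography}

\end{document}
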